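# A Forward/Reverse Auction with Constant Expected Update Time for Smoothed Bounded-Degree Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider assignment problems in which every person has a private fallback object, and in which persons, objects, and arcs are inserted and deleted. Under the online matrix-vector (OMv) conjecture, exact reoptimization takes polynomial time per update in the worst case, even when the degrees are bounded. We show that this cost disappears when the benefits are perturbed by independent Gaussian or Laplace noise. For fixed noise level, bounded degrees, bounded nominal benefits, and any update sequence chosen independently of the noise, a forward/reverse auction maintains the exact optimal assignment and its least prices in constant expected time per update. For Laplace noise of scale $\sigma\le1$ and fixed degree, the constant is $e^{O(1/\sigma)}$, and under the OMv conjecture an exponential dependence on $1/\sigma$ is necessary. If persons and objects also have Laplace reserve values of unit scale, the time is polynomial in the degree and in $1/\sigma$.

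**Keywords:** Assignment, auction algorithm, dynamic algorithms, smoothed analysis.

## 1. Introduction

We study the problem of keeping an assignment of persons to objects optimal while the underlying bipartite graph changes. Each person may take a private fallback object of benefit zero, so the problem is equivalent to maximum weight bipartite matching.

Sparse asymmetric problems with such fallback objects model data association in tracking. Bertsekas and Castañon [3] found that they can be solved very quickly by mixing forward auction, which raises prices, with reverse auction, which lowers them. In tracking, nodes on both sides appear and disappear continually. It is then natural to ask how far the price movements caused by one change can spread.

In the worst case they spread very far. A change can be repaired with a constant number of shortest path computations [13], but these may visit the whole graph. Under the OMv conjecture [9], no algorithm maintains an exact maximum matching on $N$ nodes in time $N^{1/2-\epsilon}$ per update, even for bounded degree [10]. Fast methods for sparse graphs, such as [8], therefore maintain only approximate solutions.

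Our purpose is to show that exact reoptimization takes constant expected time in the smoothed setting of [17]. An adversary fixes in advance a sequence of graphs of degree at most $\Delta$, with nominal benefits in $[-1,1]$, and independent noise is added. We prove the following (Propositions 8 and 9).

1. With Gaussian or Laplace noise of scale $\sigma$ on the arcs, the expected time of each update is bounded in terms of $\Delta$ and $\sigma$ alone. In particular, a static problem is solved exactly in linear expected time.
2. For Laplace noise the bound is $\exp(O(\Delta/\sigma+\Delta\log\Delta))$. Under the OMv conjecture, exponential growth in $1/\sigma$ is unavoidable already for $\Delta=3$.
3. If in addition every node has an independent Laplace reserve value of unit scale, the bound is $(\Delta/\sigma)^{O(1)}$ for $\sigma\le1$.

The upper bounds follow from a structural result (Propositions 3 and 7). At the least optimal prices the tight arcs form a forest, and the size of the tree containing a given person has a stretched exponential tail, uniformly over all graphs of degree at most $\Delta$. The least prices are the Vickrey payments [12], so one arrival or departure changes only a bounded expected number of payments.

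Earlier results do not give such a bound. The smoothed analysis of successive shortest paths [4] yields a polynomial number of steps, and the almost-linear method of [5] solves a single static problem. Locality of random optimal matchings is proved by Krishnan and Ray [11] on lattices, and by Lam and Sen [14] for exponential weights on locally tree-like graphs and graphs of degree three. When balls grow exponentially, however, even exponential decay with distance need not bound the number of affected nodes.

Several of our ingredients are known. The iterations change sets of prices simultaneously, as in the Hungarian method and the auctions of [6] and [2], and we charge their cost to the affected region as in [16]. The forests are essentially the alternating bases of [1]. Conditioning on an optimal basis is used in [7], and Mordant [15] uses a closely related change of variables for the complete random assignment problem. Shifting all benefits at one node is the gauge transformation used in [11]. The new part is the estimate of the tree sizes.

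Our results do not cover noise of bounded support, updates that depend on the noise, or persons without a fallback. They also do not bound the number of individual $\epsilon$-bids made by the method of [3].

Section 2 gives the optimality conditions, and Section 3 gives the algorithm. We estimate the tree sizes in Section 4, and derive upper and lower bounds on the running time in Section 5.

## 2. Dynamic assignment problems

Let $\mathcal A$ be the arc set of a finite bipartite graph of persons and objects, with all degrees at most $\Delta$, where $\Delta\ge2$. Arc $(i,j)$ has a real benefit $a_{ij}$. An *assignment* $S$ is a set of arcs no two of which share a node, and we maximize its total benefit. Fallback objects are not included in the graph, and a person who takes the fallback is called *unassigned*.

An *update* inserts or deletes an arc, inserts or deletes a node with its arcs, or changes a benefit. Real numbers are added and compared in unit time.

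Profits $\pi\ge0$ and prices $p\ge0$ satisfy *complementary slackness* (CS) with $S$ if

$$\pi_i+p_j\ge a_{ij}\quad\forall\,(i,j)\in\mathcal A,\qquad \pi_i+p_j=a_{ij}\quad\forall\,(i,j)\in S, \tag{1a}$$

$$\pi_i=0,\quad p_j=0\qquad\text{for all unassigned }i,\ j. \tag{1b}$$

By linear programming duality, CS implies that $S$ is optimal. We write $z_x$ for the profit or price of a node $x$, and $z_{ij}=\pi_i+p_j-a_{ij}$ for the *slack* of an arc. An arc with zero slack is *tight*.

Arcs of $S$ are directed from object to person, and all other arcs from person to object. To *exchange* along a directed path is to replace $S$ by its symmetric difference with the path.

**DEFINITION 1.** *A source is an unassigned person or an object of price zero. A triple $(S,\pi,p)$ is grounded if it satisfies CS and every node can be reached from a source along tight directed arcs.*

The benefits are *generic* if no nontrivial combination of them with coefficients in $\{-1,0,1\}$ vanishes. This holds almost surely in all our models.

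**PROPOSITION 1.** *Let the benefits be generic and let $(S,\pi,p)$ be grounded.*

(a) *$S$ is the unique optimal assignment, and $p$ is the least price vector satisfying CS with it. Thus the grounded triple is unique.*

(b) *The tight arcs form a forest. Each tree has exactly one node $x$ with $z_x=0$, called its root. The root is a source, and the arcs point away from it.*

*Proof.* (a) Two optimal assignments would violate genericity. Let $(\pi',p')$ satisfy CS with $S$. The relevant one of the inequalities $p'_j\ge p_j$ and $\pi'_i\le\pi_i$ holds at each source. By (1a), these inequalities propagate along tight directed arcs, so they hold everywhere.

(b) The alternating sum of the benefits vanishes on a tight cycle, and on a tight path joining two nodes with $z_x=0$. Genericity excludes both. Each tree contains a source from which its nodes are reached, and the assertion follows. **Q.E.D.**

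We denote by $T_v$ the number of persons in the tree of person $v$. This tree contains at most $T_v$ objects.

## 3. A forward/reverse auction algorithm for dynamic problems

### 3.1. Forward and reverse iterations

Both iterations start from a grounded triple and work on a set $W$ of nodes.

**Forward iteration (insertion of person $v$):** Set $\pi_v=\max\{0,\max_j(a_{vj}-p_j)\}$ and $W=\{v\}$. Repeatedly apply the first of the following rules that is applicable.

1. If a tight arc leads from a person in $W$ to an assigned object outside $W$, add that object and its owner to $W$.
2. If a person $u\in W$ has zero profit, or a tight arc leads from $W$ to an unassigned object $u$, exchange along a tight directed path from $v$ to $u$ and stop.
3. Raise the prices and lower the profits in $W$ at a common rate, until rule 1 or rule 2 applies.

**Reverse iteration (deletion of person $v$):** Exchange along the path from the root of the tree of $v$ to $v$. Delete $v$, and let $W$ consist of the other nodes of that tree. Until $W$ is empty, apply the first applicable rule.

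1. If an object in $W$ has price zero, or has a tight arc from a person outside $W$, remove it from $W$ together with its owner, if any.
2. Lower the prices and raise the profits in $W$ at a common rate, until rule 1 applies.

**PROPOSITION 2.** *For generic benefits, both iterations end with a grounded triple. They change only nodes in the tree of $v$ and take time $O(\Delta T_v\log(\Delta T_v))$. Here the tree is that of the problem containing $v$.*

*Proof.* In a forward iteration, only the slacks of arcs from persons in $W$ to objects outside $W$ decrease. The rules keep these slacks and all profits nonnegative, and all objects in $W$ are assigned. Hence CS holds after the exchange.

Before the exchange, every node of $W$ is reachable from $v$. The exchange reverses the path, so afterwards every node of $W$ is reachable from the source $u$. By the priority of rule 1, an old tight path that enters $W$ can leave it only by ending at an unassigned object, which is a source. Thus nodes outside $W$ also remain reachable from sources. Finally, $W$ lies in the new tree of $v$.

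In a reverse iteration, the exchange makes $v$ unassigned. If the root is an object, that object becomes unassigned at price zero. So CS holds once $v$ is deleted. Each arc of $S$ has both ends or neither end in $W$, and every person in $W$ is assigned. The price reductions therefore preserve CS. Every node outside $W$ is reachable from a source by a tight path avoiding $W$: this holds initially and is preserved by rule 1. The final triple is thus grounded.

Each iteration examines $O(\Delta T_v)$ arcs. Keeping the times of the possible next events in a heap, as in Dijkstra's method, gives the stated bound. **Q.E.D.**

### 3.2. Combined algorithm

To insert, delete, or change an arc, we delete its person by a reverse iteration and reinsert the person with the new data by a forward iteration. An isolated object has price zero and is inserted or deleted directly. Any other object update reduces to at most $\Delta$ arc updates.

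Thus an update takes at most $2\Delta$ iterations. Inserting the persons one at a time also shows that every generic problem has a grounded triple.

## 4. The size of the tight trees

### 4.1. The main estimate

Fix a graph. For an arc $e$, let $\mathbf 1_e\in\mathbb R^{\mathcal A}$ be its unit vector. For a node $x$, let $\mathbf 1_x$ be the indicator vector of the arcs at $x$.

**ASSUMPTION 1.** *The benefits have a positive joint density $g$. There are constants $0<\psi\le\phi$ and $B>0$ such that, for all $a$, all real $\theta$, all arcs $e$, and all nodes $x$,*

$$g(a+\theta\mathbf 1_e)\le e^{\phi|\theta|}g(a),\qquad g(a+\theta\mathbf 1_x)\le e^{\psi|\theta|}g(a). \tag{2}$$

*Moreover, for every assignment $M$ and every $t\ge1$,*

$$P(a_e>tB\ \text{ for all }e\in M)\le(2\Delta)^{-8t|M|}. \tag{3}$$

**PROPOSITION 3.** *Let Assumption 1 hold, and put $K=22\Delta(\phi/\psi)e^{2\psi B}$. For every person $v$ and every integer $s\ge0$,*

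$$P(T_v=s+1)\le K^2(s+1)\exp(-\sqrt s/K^2). \tag{4}$$

The proof occupies Sections 4.2–4.4. We multiply all benefits by $\psi$. The constants in (2) then become $\rho=\phi/\psi\ge1$ and $1$, while $B$ becomes $\beta=\psi B$, so that $K=22\Delta\rho e^{2\beta}$.

### 4.2. Coordinates and two operations

A *frame* $(S,F)$ consists of an assignment $S$ and a set $F$ of arcs outside $S$, with the following properties. The set $S\cup F$ has no cycle, every assigned object meets at most one arc of $F$, and no unassigned object meets $F$. With the directions of Section 2, every node has at most one incoming arc, so a frame is a rooted forest.

Given a frame, choose *coordinates* $z_x>0$ for the nonroot nodes and $z_e>0$ for the arcs outside $S\cup F$. Set $z=0$ on the roots and on $S\cup F$, and define

$$a_{ij}=z_i+z_j-z_{ij}. \tag{5}$$

This gives a grounded triple whose tight arcs are $S\cup F$. By Propositions 1 and 2, every generic benefit vector arises in this way from exactly one frame and one choice of coordinates.

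There are $|\mathcal A|$ coordinates. Associate each nonroot node with its incoming arc, order the nodes by depth, and list the remaining arcs last. The map (5) is then triangular, with determinant $\pm1$. Given the frame, the coordinates therefore have density proportional to $g(a(z))$ on the whole positive orthant.

Increasing $z_x$ by $\theta$ adds $\theta\mathbf 1_x$ to $a$, and increasing $z_e$ by $\theta$ subtracts $\theta\mathbf 1_e$. By (2), the conditional density $h$ of any one coordinate $z$ satisfies $h(t+\delta)\ge e^{-\rho\delta}h(t)$. Integrating over $t>0$ gives

$$P(z\le\delta\mid\text{the frame and all other coordinates})\le\rho\delta. \tag{6}$$

We will also use the following form of the change of variables formula. Suppose that $\Phi$ maps an event $E$ into an event $E'$ and is at most $D$-to-one. Suppose that $E$ splits into finitely many measurable pieces, on each of which $\Phi$ is affine with absolute determinant at least $J>0$. If $g(a)\le\Lambda g(\Phi(a))$ on $E$, then

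$$P(E)\le\frac{D\Lambda}{J}\,P(E'). \tag{7}$$

We always discard the null set on which $a$ or $\Phi(a)$ is not generic.

We apply (7) to two operations. Coordinates that are not mentioned remain unchanged.

**Cutting at a nonroot object $k$.** Remove from $F$ the arc $e$ entering $k$, and set $z'_k=0$ and $z'_e=z_k/\rho$. Then $k$ becomes a root, and

$$a'=a-z_k\mathbf 1_k-(z_k/\rho)\mathbf 1_e.$$

The absolute determinant is $1/\rho$, and $g(a)\le e^{2z_k}g(a')$.

**Rerooting at a nonroot person $u$.** Let $r$ be the root of the tree of $u$. Interchange $S$ and $F$ on the path from $r$ to $u$, and set $z'_u=0$.

- If $r$ is a person, set $z'_r=z_u$. Then $a'=a-z_u\mathbf 1_u+z_u\mathbf 1_r$, and the absolute determinant is $1$.
- If $r$ is an object, it has just one tree arc $e$ and is now unassigned. Remove $e$ from the frame and set $z'_e=z_u/\rho$. Then $a'=a-z_u\mathbf 1_u-(z_u/\rho)\mathbf 1_e$, and the absolute determinant is $1/\rho$.

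In both cases we obtain a frame in which $u$ is the root of a tree with the same persons as before, and $g(a)\le e^{2z_u}g(a')$.

### 4.3. The depth of a tree

Suppose that $v$ is unassigned, and hence is a root. The arcs of $S$ in its tree are called *pairs*, and there are $T_v-1$ of them. The *depth* of a pair, or of its person, is the number of pairs on the path from $v$ to that person. A *branch* is a set of pairs closed under taking ancestors.

A pair is *light* if its benefit is at most $\beta$, and *heavy* otherwise. The price and the profit of a light pair are at most $\beta$.

**PROPOSITION 4.** *For $s\ge1$, the probability that $v$ is unassigned and has a branch of $s$ pairs, at least half of them heavy, is at most $e^{-s}$.*

*Proof.* Such a branch spans a subtree of the graph that contains $v$ and has $2s$ arcs, and the subtree determines the pairs. A depth-first traversal has $4s$ steps, so there are at most $\Delta^{4s}$ such subtrees. By (3), the probability is at most $\Delta^{4s}2^s(2\Delta)^{-4s}=8^{-s}$. **Q.E.D.**

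**PROPOSITION 5.** *For every integer $L\ge1$,*

$$P(v\text{ is unassigned and has a pair of depth }L)\le e^{-L}+Ke^{-L/(2K)}. \tag{8}$$

*Proof.* Whether or not $v$ is assigned, let $X$ be the number of nonroot objects of price at most $\beta$ on the path between $v$ and its root. On the event $X>\ell$, cut at the $(\ell+1)$st such object, counting from $v$. In the image, $X=\ell$ and the cut object is the root of the tree of $v$. A preimage is determined by choosing an arc at this root. Hence (7) gives

$$P(X>\ell)\le A\,P(X=\ell),\qquad A=\Delta\rho e^{2\beta}.$$

It follows that $P(X\ge\ell+1)\le\frac{A}{A+1}P(X\ge\ell)$. Since $A+1\le K$,

$$P(X\ge\ell)\le e^{-\ell/K}. \tag{9}$$

For $\ell\ge1$, let $H_\ell$ be the event that $v$ is unassigned and some path from $v$ in its tree contains $\ell$ light pairs. On this event, select such a path by a fixed rule, and reroot at the person of its $\ell$th light pair. The prices do not change, so $X\ge\ell$ in the image. The map is injective, because rerooting at $v$ undoes it. Therefore

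$$P(H_\ell)\le e^{2\beta}P(X\ge\ell)\le Ke^{-\ell/K}.$$

A path to a pair of depth $L$ is a branch of $L$ pairs. Either at least half of them are heavy, or $H_{\lceil L/2\rceil}$ occurs. Proposition 4 completes the proof. **Q.E.D.**

### 4.4. The number of persons in a shallow tree

The next proposition is the central step. If the root is weakened slightly, much of a shallow tree survives, and every other person in the new tree has gained some profit. It is unlikely that a large tree contains no such person with a very small profit.

**PROPOSITION 6.** *When $v$ is unassigned, let $Y$ be the number of other persons in its tree that have depth at most $L$ and profit at most $\beta$. For $L\ge1$ and $y>0$,*

$$P(v\text{ is unassigned},\ Y\ge y)\le3e^{-y/(KL)}. \tag{10}$$

*Proof.* Put $\delta=1/(4\Delta\rho L)$. Call a person $u$ in the tree *safe* if every object on the path from $v$ to $u$ has price greater than $\delta$, and every nontight arc at such an object has slack greater than $\delta$.

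Condition on the frame and on all profits, which determine the persons counted by $Y$. Safety of one of them involves at most $\Delta L$ coordinates. By (6), it fails with conditional probability at most $1/4$. By Markov's inequality, at least half of these persons are safe with conditional probability at least $1/2$. The left side of (10) is thus at most $2P(E)$, where $E$ is the event that $v$ is unassigned and at least $y/2$ other persons in its tree are safe and have profit at most $\beta$.

On $E$, consider $a'=a-\delta\mathbf 1_v$. The old triple satisfies CS for $a'$. Hence the grounded triple of $a'$ has the form $(S,\pi',p')$ with $p'\le p$. Define

$$d_j=p_j-p'_j,\qquad d_i=\pi'_i-\pi_i\quad(i\ne v),\qquad d_v=\delta.$$

Then $d\ge0$, the values of $d$ agree at the two ends of each arc of $S$, and

$$z'_{ij}=z_{ij}+d_i-d_j\qquad\forall\,(i,j)\in\mathcal A. \tag{11}$$

By (11), $d$ does not decrease along new tight arcs, so $d\ge\delta$ on the new tree of $v$. All persons other than $v$ in that tree therefore have new profit greater than $\delta$.

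Similarly, $d$ does not increase along old tight arcs, so $d\le\delta$ on the old tree. Let $j$ be an object on the path to a safe person. Then $p'_j\ge p_j-\delta>0$, so $j$ has an incoming arc in the new forest. Every formerly nontight arc $(i,j)$ has $z'_{ij}\ge z_{ij}-\delta>0$, so the incoming arc is the old one. Thus every safe person stays in the tree of $v$, with profit increased by exactly $\delta$.

It follows that $a'$ belongs to the following event $E'$: person $v$ is unassigned, all other persons in its tree have profit greater than $\delta$, and at least $y/2$ of them have profit at most $\beta+1$. By (7), $P(E)\le e^\delta P(E')$.

To estimate $P(E')$, let $Z$ be the set of persons other than $v$ in its tree with profit at most $\beta+1$. Condition on the frame, on $Z$, and on all coordinates except the profits in $Z$. Given also the other profits in $Z$, the profit of $u\in Z$ has a density on $(0,\beta+1]$ that varies by a factor of at most $e^{\beta+1}$. This profit is therefore at most $\delta$ with conditional probability at least

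$$\frac{\delta\,e^{-(\beta+1)}}{\beta+1}\ge\delta\,e^{-2\beta-1}\ge\frac2{KL}.$$

Applying this to the members of $Z$ in turn gives $P(E')\le e^{-y/(KL)}$. Since $2e^\delta<3$, we obtain (10). **Q.E.D.**

*Proof of Proposition 3.* The case $s=0$ is trivial. Let $s\ge1$ and $L=\lceil\sqrt s\,\rceil$. If $v$ is unassigned and $T_v>s$, its tree contains a branch of $s$ pairs. Then at least half of these pairs are heavy, or some pair has depth $L$, or $Y\ge s/2$. Propositions 4–6 give

$$P(v\text{ unassigned},\ T_v>s)\le e^{-s}+e^{-L}+Ke^{-L/(2K)}+3e^{-s/(2KL)}\le2Ke^{-\sqrt s/(4K)}. \tag{12}$$

Put $b=\sqrt s/(16K)$. On the event that $v$ is assigned, $T_v=s+1$, and $\pi_v\le b$, reroot at $v$. A preimage is determined by the old root person or by the removed arc, so there are at most $2\Delta(s+1)$ preimages. By (7) and (12), this event has probability at most

$$2\Delta\rho(s+1)e^{2b}\cdot2Ke^{-\sqrt s/(4K)}=4\Delta\rho K(s+1)e^{-\sqrt s/(8K)}. \tag{13}$$

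Finally, the profit of an assigned person is at most the benefit of its arc. Using (3) when $b\ge\beta$, together with $16\beta\le K$, we get

$$P(\pi_v>b)\le e^{1-b/\beta}\le e^{1-\sqrt s/K^2}. \tag{14}$$

Since $K\ge22\Delta\rho$, the sum of (12)–(14) is at most the right side of (4). **Q.E.D.**

### 4.5. Gaussian noise

Gaussian densities satisfy (2) only locally, but the same four steps apply.

**PROPOSITION 7.** *Let the benefits be independent Gaussian variables with means in $[-1,1]$ and variance $\sigma^2>0$. There are $C,c>0$, depending only on $\Delta$ and $\sigma$, such that for every person $v$ and every integer $s\ge0$,*

$$P(T_v=s+1)\le C\exp(-cs^{1/4}).$$

*Proof.* Constants below depend only on $\Delta$ and $\sigma$, and may change from line to line. Let $m_x$ be the largest $|a_e|$ over the arcs at $x$. If $a'-a$ equals $\theta\mathbf 1_x$, or $\theta\mathbf 1_e$ for an arc $e$ at $x$, then

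$$|\log g(a')-\log g(a)|\le C|\theta|(1+m_x+|\theta|). \tag{15}$$

We use cutting and rerooting with $\rho=1$.

Call $x$ *tame* if $m_x\le B$, and now call a pair *light* if both of its nodes are tame. A tame node has $z_x\le B$. A subtree with $2s$ arcs meets at most $\Delta(2s+1)$ arcs of the graph. If $s/2$ of its nodes are not tame, at least $s/4$ of these arcs have $|a_e|>B$. The probability that such a subtree contains $v$ is at most

$$\Delta^{4s}\,2^{\Delta(2s+1)}\Big(\max_eP(|a_e|>B)\Big)^{s/4}\le e^{-s}, \tag{16}$$

provided that the constant $B$ is large enough. This replaces Proposition 4.

*Step 1 (the path to the root).* Let $X$ count the tame nonroot objects between $v$ and its root. Cutting at a tame object changes $g$ by a bounded factor, and does not affect the tameness of other objects. The proof of (9) gives $P(X\ge\ell)\le e^{-c\ell}$. By (16), the path from the root to $v$ has more than $2L$ arcs with probability at most $Ce^{-cL}$.

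*Step 2 (depth).* On $H_\ell\cap\{m_v\le\sqrt\ell\}$, the rerooting in Proposition 5 changes $g$ by a factor of at most $e^{C\sqrt\ell}$. It affects the tameness of at most $2\Delta$ objects. Hence

$$P(H_\ell)\le P(m_v>\sqrt\ell)+e^{C\sqrt\ell}P(X\ge\ell-2\Delta)\le Ce^{-c\ell}.$$

By (16), the left side of (8) is at most $Ce^{-cL}$.

*Step 3 (shallow trees).* Let $\Omega$ be the event that $m_x\le C_1\sqrt L$ for all $x$ within distance $2L$ of $v$. For a large constant $C_1$, a union bound gives $P(\Omega^c)\le e^{-L}$. Let $E_0$ be the event that $v$ is unassigned and has at least $s$ pairs, all of depth less than $L$. This event depends only on the frame.

Consider a coordinate $z$ belonging to such a node $x$ or to an arc at $x$. Condition on the frame and on the other coordinates, and let $\delta\le L^{-1/2}$. If some value $z\le\delta$ gives $m_x\le C_1\sqrt L$, then by (15) the density of $z$ varies by a bounded factor on $(0,L^{-1/2}]$. Thus $\Omega\cap\{z\le\delta\}$ has conditional probability at most $C\delta\sqrt L$.

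Take $\delta=c_1L^{-3/2}$ with $c_1$ small. Given a frame in $E_0$, the probability that $\Omega$ holds and a given person of the tree is unsafe is at most $1/4$. Markov's inequality gives

$$P(E_0)\le P(\Omega^c)+\tfrac12P(E_0)+P(E_1),$$

where $E_1$ is the part of $E_0\cap\Omega$ on which at least $s/2$ pairs have safe persons. These pairs form a branch. By (16), at least $s/4$ of them are light, except on an event of probability at most $e^{-s/2}$.

On $\Omega$, subtracting $\delta\mathbf 1_v$ changes $g$ by a bounded factor. As in Proposition 6, all other persons in the new tree of $v$ have profit greater than $\delta$. After the shift, every safe person $u$ of a light pair is in that tree and satisfies

$$\pi_u\le B+1,\qquad|a_{uj}-\pi_u|\le2B+1\quad\text{for all arcs }(u,j). \tag{17}$$

By (5), the differences in (17) do not involve any profit coordinate. We may therefore repeat the last step of Proposition 6 with $Z$ defined by (17). By (15), each profit in $Z$ is at most $\delta$ with conditional probability at least $c\delta$. Hence $P(E_1)\le e^{-s/2}+Ce^{-c\delta s}$. Taking $L=\lceil s^{2/5}\rceil$ and using Step 2, we obtain

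$$P(v\text{ unassigned},\ T_v>s)\le Ce^{-cL}. \tag{18}$$

*Step 4 (assigned persons).* Except with probability $C\exp(-cL^{2/3})$, the event $\Omega$ holds, the root is within distance $2L$ of $v$, and $m_v\le L^{1/3}$. Under these conditions, rerooting at $v$ changes $g$ by a factor of at most $\exp(CL^{5/6})$, by (15). Arguing as for (13) and using (18),

$$P(T_v=s+1)\le Ce^{-cL^{2/3}}+C(s+1)e^{CL^{5/6}-cL}.$$

Since $L^{2/3}\ge s^{4/15}\ge s^{1/4}$, the result follows. **Q.E.D.**

## 5. Running time

### 5.1. Upper bounds

Fix an update sequence in which all degrees are at most $\Delta$ and all nominal benefits $b_{ij}$ lie in $[-1,1]$. Each arc or node receives its noise when it is inserted. Let the variables $\xi$ be independent with the Laplace density $e^{-|t|}/2$, and let the variables $\gamma$ be independent standard Gaussians.

**PROPOSITION 8.** *In each of the following models, the algorithm of Section 3 almost surely maintains the optimal assignment and the least prices. The expected time of every update is bounded as indicated, regardless of the size of the graph and the length of the sequence.*

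(a) *If $a_{ij}=b_{ij}+\sigma\gamma_{ij}$, the bound is a constant $C(\Delta,\sigma)$.*

(b) *If $a_{ij}=b_{ij}+\sigma\xi_{ij}$, the bound is $\exp(O(\Delta/\sigma+\Delta\log\Delta))$.*

(c) *If $a_{ij}=b_{ij}+\sigma\xi_{ij}-\tau\xi_i-\tau\xi_j$ with $\tau\ge\sigma$, the bound is $(\Delta\tau e^{1/\tau}/\sigma)^{O(1)}$.*

Model (c) describes a problem in which a node $x$ earns the reserve value $\tau\xi_x$ when it is left unassigned.

*Proof.* An update consists of at most $2\Delta$ iterations. The person and the graph involved in each are fixed independently of the noise. By Proposition 2, it suffices to bound $E[T_v^2]$. Proposition 7 does this in case (a). Under Assumption 1, summing (4) gives $E[T_v^2]=K^{O(1)}$.

In case (b), condition (2) holds with $\phi=\psi=\Delta/\sigma$. Take $B=1+8\sigma\ln(2\Delta)$. For $t\ge1$,

$$P(a_e>tB)\le e^{-t(B-1)/\sigma}=(2\Delta)^{-8t},$$

and independence gives (3).

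In case (c), condition (2) holds with $\phi=1/\sigma$ and $\psi=1/\tau$, because adding $\theta\mathbf 1_x$ amounts to changing $\xi_x$ by $-\theta/\tau$. Take $B=1+27\tau\ln(2\Delta)$. If $a_e>tB$, one of its three noise terms exceeds $t(B-1)/3$. This has probability at most $\frac32(2\Delta)^{-9t}\le(2\Delta)^{-8t}$. The benefits of disjoint arcs are independent, so (3) holds.

Substituting these values into $K$ gives (b) and (c). **Q.E.D.**

In particular, for fixed parameters, inserting the persons in any prescribed order solves a static problem exactly in linear expected time.

### 5.2. A lower bound

We use the following consequence of the OMv conjecture, proved in [9]. An $n\times n$ Boolean matrix $Q$ is given, and $n$ pairs of Boolean vectors $(u,w)$ arrive one at a time. For no $\epsilon>0$ can an algorithm report each Boolean product $u^{\mathsf T}Qw$ before the next pair arrives, in total time $O(n^{3-\epsilon})$ and with error probability at most $1/3$.

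We assume the conjecture for our machine model, with sampling of the noise allowed. The proof below also applies to benefits rounded to $O(\log n)$ bits, for which the usual form of the conjecture suffices. The construction follows the pattern of the reductions in [9] and [10].

**PROPOSITION 9.** *Under the OMv conjecture, there is $c>0$ with the following property. No algorithm maintains the optimal total benefit in model (b), for $\Delta=3$, all $\sigma\in(0,1]$, and graphs with at most $N$ nodes, in expected amortized time $O(e^{c/\sigma}N^{1/4})$ per update.*

*Proof.* Let $n$ be a power of two. We build an acyclic directed graph from complete binary trees with $n$ leaves each. There is an out-tree rooted at a vertex $\alpha$, an out-tree for each row of $Q$, an in-tree for each column, and an in-tree rooted at a vertex $\omega$. They are joined as follows.

- Leaf $i$ of the tree of $\alpha$ has an edge to the root of row tree $i$ when $u_i=1$.
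- Leaf $j$ of row tree $i$ has an edge to leaf $i$ of column tree $j$ when $Q_{ij}=1$.
- The root of column tree $j$ has an edge to leaf $j$ of the tree of $\omega$ when $w_j=1$.

A path from $\alpha$ to $\omega$ exists exactly when $u^{\mathsf T}Qw=1$.

Create a person $x^+$ for each vertex $x\ne\omega$ and an object $x^-$ for each vertex $x\ne\alpha$. Each edge $x\to y$ gives an arc $(x^+,y^-)$. Add the arcs $(x^+,x^-)$ for $x\ne\alpha,\omega$, which form an assignment $S_0$. All nominal benefits are $1$. The degrees are at most $3$, and $N=\Theta(n^2)$.

There are no $S_0$-alternating cycles, and every $S_0$-alternating path has at most $\ell=O(\log n)$ arcs. Since $E[e^{|\xi|/2}]=2$, the probability that some path of at most $\ell$ possible arcs has total absolute noise at least $1/4$ is at most $N3^{\ell+1}2^\ell e^{-1/(8\sigma)}$. This is less than $1/10$ when $1/\sigma=C_0\ln n$ for a large constant $C_0$. Assume that no such path exists.

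If there is a path from $\alpha$ to $\omega$, exchanging along it increases the benefit of $S_0$ by more than $3/4$. Suppose there is none. The symmetric difference of $S_0$ with any assignment consists of alternating paths. A path with positive gain must contain equally many arcs of the two assignments, and must end at $\alpha^+$ or $\omega^-$. There are at most two such paths, and each gains less than $1/4$. Thus the optimal total benefit determines $u^{\mathsf T}Qw$.

Building the graph and processing all vector pairs takes $O(n^2)$ updates, none of which depends on the noise. With $c=1/(4C_0)$, the supposed algorithm would take expected time $O(n^2\cdot n^{1/4}\cdot n^{1/2})=O(n^{11/4})$. Stopping it after ten times this bound gives error probability at most $1/5$, which contradicts the conjecture. **Q.E.D.**

Thus the exponential dependence on $1/\sigma$ in Proposition 8(b) is necessary under the conjecture, while Proposition 8(c) with $\tau=1$ shows that random reserve values remove it.
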